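# The Critical Temperature of Exponential Weights in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation with exponential weights predicts with the mean of a tempered posterior. In random-design regression with bounded responses, it is known to attain the optimal aggregation rate at high temperatures and to miss it at very low ones. The location of the transition, and the case of unbounded noise, have remained open. We settle both questions. If the noise is $\sigma$-sub-Gaussian and the dictionary lies within uniform distance $b$ of the regression function, the critical temperature is exactly $4(\sigma^2+b^2)$. At and above this value, a PAC-Bayesian oracle inequality with leading constant one holds for every prior and sample size, with no averaging over time and no Bernstein condition. Below it, the worst-case excess risk over $M$ functions is of order $\sqrt{\log M/n}$, and with a countable dictionary the estimator can be inconsistent. Averaging over time lowers the critical temperature by a factor of exactly two. We also show that, for independent noise of finite variance, some temperature gives the rate $\log M/n$ if and only if the noise has an exponential moment.

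## 1 Introduction

Many regression procedures combine a dictionary of candidate functions, none of which need be correct. Aggregation with exponential weights (AEW) is the Bayesian way to do this. It multiplies a prior by $\exp(-\text{cumulative squared loss}/T)$ and predicts with the mean of the resulting distribution. The temperature $T$ is its only tuning parameter. For Gaussian noise of variance $\sigma^2$, the choice $T=2\sigma^2$ gives the ordinary posterior mean.

The benchmark for a dictionary of $M$ functions is an excess risk of order $\log M/n$ over the best element (Tsybakov, 2003). In fixed-design Gaussian regression, AEW meets this benchmark for $T\ge4\sigma^2$ (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008). In random design, the classical arguments control only the cumulative risk. They therefore apply to the average of the estimators over all sample sizes up to $n$, called the progressive mixture rule (Yang, 2000; Catoni, 2004; Juditsky et al., 2008).

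Lecué and Mendelson (2013) showed that AEW itself is suboptimal when $T$ is below a small constant, and asked whether it is optimal at larger constant temperatures. Høgsgaard et al. (2026a) recently proved that it is, for $T\ge4b^2$, when responses and predictions lie in $[0,b]$. They point out that the temperatures between the two constants are not covered. Their theorem also needs a bounded loss, so it does not apply to Gaussian regression.

We determine the transition exactly, in a model that contains both the bounded and the Gaussian case. Let $\sigma$ be the sub-Gaussian parameter of the noise, let $b$ bound the distance between the dictionary and the regression function, and put $v=\sigma^2+b^2$. The worst-case behavior over problems and priors is as follows.

| Temperature | AEW | Progressive mixture |
|---|---|---|
| $T\ge4v$ | oracle inequality | oracle inequality (known) |
| $2v\le T<4v$ | can be inconsistent | oracle inequality (known) |
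| $T<2v$ | can be inconsistent | can be inconsistent |

The paper makes four contributions.

- For $T\ge4v$, we prove an oracle inequality for AEW with leading constant one and an arbitrary prior. To our knowledge, it is the first such result in random design with unbounded noise.
- For every $T<4v$, we show that the worst-case excess risk over $M$ functions is of order $\min\{1,\sqrt{\log M/n}\}$. In the bounded model, this closes the gap between the known constants at $4b^2$.
- We prove the inconsistency statements in the table, with priors that give mass at least $1/2$ to the best function. They identify exactly which powers of a Gaussian likelihood are safe when the regression function is misspecified.
- We characterize the noise laws for which some temperature gives the rate $\log M/n$. We also extend the fixed-design oracle inequality, at a constant temperature, to all independent sub-exponential noise.

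Section 2 fixes the setting and reviews earlier work. Section 3 analyzes a single update, and Section 4 states the main risk bounds. Sections 5 and 6 treat tempered Bayesian regression and fixed design, and Section 7 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $\|f\|$ for the $L_2(P_X)$ norm, $\|f\|_\infty$ for the uniform norm, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The standard normal density is $\phi$, and its upper tail probability is $\bar\Phi$. The learning rate is $\eta:=1/T$.

### 2.2 Aggregation with exponential weights

We observe i.i.d. pairs $(X_i,Y_i)$ with $Y_i=f_\star(X_i)+\xi_i$. A dictionary is a jointly measurable family $\{f_\theta:\theta\in\Theta\}$, and $\pi$ is a prior on $\Theta$. The dictionary need not be convex or contain $f_\star$.

**Assumption 1.** There are $b>0$, $\sigma\ge0$ and $t_0\in(0,\infty]$ such that $\sup_\theta\|f_\theta-f_\star\|_\infty\le b$ and, almost surely,
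$$\mathbb E[e^{t\xi_1}\mid X_1]\le e^{\sigma^2t^2/2}\qquad\text{for all real } |t|\le t_0 .$$

We set $v:=\sigma^2+b^2$. The case $t_0=\infty$ is sub-Gaussian noise, and finite $t_0$ allows sub-exponential noise. In both cases the noise is conditionally centered, with conditional variance at most $\sigma^2$.

Subtracting $\xi_i^2$ from the squared loss does not change the weights, so we work with
$$\ell_i(\theta):=(Y_i-f_\theta(X_i))^2-\xi_i^2,\qquad \mathbb E\,\ell_i(\theta)=\|f_\theta-f_\star\|^2 .$$
The tempered posterior, the AEW estimator and the progressive mixture are
$$\rho_n(d\theta)\propto e^{-\eta\sum_{i\le n}\ell_i(\theta)}\pi(d\theta),\qquad \hat f_n:=\int f_\theta\,d\rho_n,\qquad \bar f_n:=\frac1{n+1}\sum_{i=0}^n\hat f_i .$$
The Gibbs variational formula gives, for every distribution $\rho$ on $\Theta$,
$$\int\sum_{i\le n}\ell_i\,d\rho_n\;\le\;-T\log\int e^{-\eta\sum_{i\le n}\ell_i}\,d\pi\;\le\;\int\sum_{i\le n}\ell_i\,d\rho+T\,\mathrm{KL}(\rho,\pi).\tag{1}$$

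### 2.3 Further related work

**Random design.** Juditsky et al. (2008) proved that the progressive mixture is optimal in Gaussian regression for $T\ge2v$, and Dalalyan and Tsybakov (2012) treated general priors. Averaging has a cost, since it rules out exponentially fast convergence on a fixed problem (Høgsgaard et al., 2026b). For AEW itself, fast rates were first obtained under a Bernstein condition (Catoni, 2007; Lecué and Mendelson, 2013).

The closest work to ours is Høgsgaard et al. (2026a). We use their reduction of the risk, by exchangeability, to an inequality for a single update; see also Forster and Warmuth (2002). They prove that inequality for each value of the response, which requires boundedness. We prove it in expectation over the noise, by a different argument. Our lower bounds refine the two-function examples and normal approximation of Lecué and Mendelson (2013).

**Fixed design.** Oracle inequalities at a constant temperature are known under structural conditions on the noise law, such as a Stein-type identity or a suitable coupling (Dalalyan and Tsybakov, 2008; Dalalyan, 2022). Section 6 asks only for a bound on the moment generating function of the noise.

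**Misspecified Bayesian inference.** Grünwald and Langford (2007) proved that Bayesian classification can be inconsistent under misspecification. Grünwald and van Ommen (2017) demonstrated a similar failure empirically in heteroscedastic regression. Like the first of these papers, we let a large family of inferior predictors outweigh a single good one. Our families are tuned so that the failure persists up to the critical temperature.

## 3 One step of exponential weights

### 3.1 Mean loss and annealed loss

Let $q$ be a distribution and $\ell$ a bounded measurable function. In the terminology of Jun and Ohn (2026), the mean loss and the annealed loss of $q$ are
$$L(q):=\int\ell\,dq,\qquad \Lambda_\lambda(q):=-\frac1\lambda\log\int e^{-\lambda\ell}\,dq .$$
Let $q^+\propto e^{-\eta\ell}q$ be the updated distribution. Annealed losses telescope along a sequence of updates (Vovk, 1990), and so they control the progressive mixture. For AEW the relevant quantity is $L(q^+)$, the mean loss on an observation that has already been used. Our first lemma controls it by the annealed loss at a larger learning rate.

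**Lemma 1 (Gain from one update).** *With $\lambda=3\eta/2$,*
$$L(q)-L(q^+)\le\frac4{3\lambda}\Big(e^{\lambda\{L(q)-\Lambda_\lambda(q)\}}-1\Big).$$

The right-hand side contains no normalizing denominator. Its expectation over the noise can therefore be bounded through the moment generating function.

### 3.2 The squared loss

At a fixed covariate, the loss of a prediction with error $u=f_\theta(x)-f_\star(x)$ is $\ell(u)=u^2-2\xi u$.

**Proposition 2 (One-step bounds).** *Let $q$ be a nonrandom distribution on $[-b,b]$ with mean $m$. Let $\ell(u)=u^2-2\xi u$, where $\mathbb Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for $|t|\le t_0$.*

*(a) If $T\ge\max\{4v,6b/t_0\}$, then $m^2\le\mathbb E\,L(q^+)$.*

*(b) If $T\ge\max\{2v,4b/t_0\}$, then $m^2\le\mathbb E\,\Lambda_\eta(q)$.*

Part (a) is the main technical step of the paper. Part (b) is the argument of Juditsky et al. (2008), included for completeness.

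## 4 Risk bounds for exponential weights

### 4.1 Oracle inequality above the critical temperature

**Theorem 3 (Risk bound; high temperature).** *Suppose that Assumption 1 holds and $T\ge\max\{4v,6b/t_0\}$. Then, for every prior $\pi$ and every $n\ge0$,*
$$\mathbb E\|\hat f_n-f_\star\|^2\le\inf_\rho\Big\{\int\|f_\theta-f_\star\|^2\,d\rho+\frac{T\,\mathrm{KL}(\rho,\pi)}{n+1}\Big\}.\tag{2}$$
*The same bound holds for $\bar f_n$ whenever $T\ge\max\{2v,4b/t_0\}$.*

For sub-Gaussian noise the two conditions are simply $T\ge4v$ and $T\ge2v$.

### 4.2 Slow rate below the critical temperature

For a finite dictionary with the uniform prior, the excess risk is
$$\mathbb E\|\hat f_n-f_\star\|^2-\min_\theta\|f_\theta-f_\star\|^2 .$$
Fix $\sigma$ and $b$. Let $\mathcal E_{n,M}(T)$ be the supremum of the excess risk over all problems and all dictionaries of at most $M$ functions that satisfy Assumption 1 with $t_0=\infty$. Theorem 3 gives
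$$\mathcal E_{n,M}(T)\le\frac{T\log M}{n+1}\qquad\text{for }T\ge4v .$$
At every lower temperature the rate changes.

**Theorem 4 (Risk bound; low temperature).** *Let $0<T<4v$. There are positive constants $c_1,c_2,n_0$, depending only on $(T,\sigma,b)$, such that for all $M\ge2$ and $n\ge n_0$,*
$$c_1\min\Big\{1,\sqrt{\frac{\log M}n}\Big\}\le\mathcal E_{n,M}(T)\le c_2\min\Big\{1,\sqrt{\frac{\log M}n}\Big\}.$$
*The lower bound is attained with $f_\star=0$, independent $\mathrm N(0,\sigma^2)$ noise and $[0,b]$-valued functions.*

**Corollary 5 (Bounded responses).** *For responses and dictionaries with values in $[0,b]$, AEW at a fixed temperature $T$ has worst-case excess risk $O(\log M/n)$ if and only if $T\ge4b^2$.*

The "if" direction is Theorem 1 of Høgsgaard et al. (2026a). It is also the case $\sigma=0$ of Theorem 3, on treating $(X,Y)$ as the covariate and setting $f_\star(x,y)=y$. The "only if" direction is Theorem 4 with $\sigma=0$, where the examples have $Y=0$.

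### 4.3 Inconsistency and the effect of averaging

Inequality (2) implies that AEW asymptotically does as well as any function of positive prior mass. Below the critical temperature, even this fails.

**Theorem 6 (Inconsistency).** *Let $f_\star=0$, and let the noise be $\mathrm N(0,\sigma^2)$ and independent of the covariate. In each case below, there are a covariate distribution, a countable dictionary of $[0,b]$-valued functions with a risk minimizer $g$, and a prior giving mass at least $1/2$ to $g$, with the stated property.*

*(a) If $T<4v$, then $\limsup_n\mathbb E\|\hat f_n-f_\star\|^2>\|g-f_\star\|^2$.*

*(b) If $T<2v$, then both $\liminf_n\mathbb E\|\hat f_n-f_\star\|^2$ and $\liminf_n\mathbb E\|\bar f_n-f_\star\|^2$ exceed $\|g-f_\star\|^2$.*

The problem and the prior in Theorem 6 do not depend on $n$. Together with Theorem 3, it establishes every entry of the table in Section 1.

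### 4.4 Tails of the noise

The exponential moment in Assumption 1 cannot be dropped.

**Theorem 7 (Admissible noise laws).** *Fix $b>0$ and a centered noise law of finite variance, with the noise independent of the covariate. Consider dictionaries within uniform distance $b$ of $f_\star$.*

*(a) If $\mathbb Ee^{t|\xi|}<\infty$ for some $t>0$, then (2) holds for all $T\ge T_0$, where $T_0$ depends only on $b$ and the noise law.*

*(b) Otherwise, for every $C>0$ there are $n$, $M\ge2$, a problem with this noise law and a dictionary of $M$ functions on which AEW with the uniform prior has excess risk at least $C\log M/n$. This holds for every positive temperature, even one chosen from the data.*

### 4.5 Discussion

A local calculation, which the proofs do not rely on, explains the two thresholds. Suppose that $q$ is concentrated near its mean $m$ and has a small variance $V$. The variance of $\ell$ under $q$ is then about $4(m^2+\sigma^2)V$ on average. To first order in $V$,
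$$\mathbb E\,\Lambda_\eta(q)\approx m^2+V-2\eta(m^2+\sigma^2)V,\qquad \mathbb E\,L(q^+)\approx m^2+V-4\eta(m^2+\sigma^2)V .$$
The term $V$ is the benefit of predicting with the mean. The last term measures how much each score falls below the mean loss, and it is twice as large for $L(q^+)$. Taking $|m|=b$ gives the thresholds $2v$ and $4v$.

Proposition 2 shows that spread-out distributions need no higher temperature. The lower bounds show that the local obstruction occurs in actual regression problems.

## 5 Application to tempered Bayesian regression

Suppose that the noise is $\mathrm N(0,\sigma^2)$ with $\sigma>0$, independent of the covariate. Raising the Gaussian likelihood to a power $\alpha>0$ gives the posterior $\rho_n$ with $T=2\sigma^2/\alpha$.

**Corollary 8 (Safe likelihood powers).** *Consider all such problems, all dictionaries within uniform distance $b$ of $f_\star$, and all priors. The following are equivalent.*

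*(i) $\alpha\le\sigma^2/\{2(\sigma^2+b^2)\}$.*

*(ii) In every case, for all $n$ and all $r\ge0$,*
$$\mathbb E\|\hat f_n-f_\star\|^2\le r+\frac{2\sigma^2}{\alpha(n+1)}\log\frac1{\pi(\|f_\theta-f_\star\|^2\le r)} .$$

*(iii) In every case, $\limsup_n\mathbb E\|\hat f_n-f_\star\|^2\le\|f_\theta-f_\star\|^2$ for each atom $\theta$ of $\pi$.*

Indeed, (i) says that $T\ge4v$. It implies (ii) on taking $\rho$ in (2) to be $\pi$ conditioned on $\{\|f_\theta-f_\star\|^2\le r\}$. Letting $n\to\infty$ in (ii) gives (iii), and Theorem 6(a) shows that (iii) implies (i).

Thus, under (i), prior mass alone controls the risk of the posterior mean at each sample size. The ordinary posterior has $T=2\sigma^2<2v$ for every $b>0$. By Theorem 6(b), its mean can be inconsistent even after averaging over time, although the noise model is correct and the misspecification is arbitrarily small.

## 6 Application to fixed-design regression

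Now let $Y_i=f_\star(x_i)+\xi_i$ with deterministic $x_1,\dots,x_n$, and write $\|f\|_n^2:=n^{-1}\sum_if(x_i)^2$. We keep the condition $\sup_\theta\|f_\theta-f_\star\|_\infty\le b$.

**Theorem 9 (Risk bound; fixed design).**

*(a) Let the $\xi_i$ be independent, with $\mathbb Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for $|t|\le t_0$. If $T\ge\max\{4v,6b/t_0\}$, then*
$$\mathbb E\|\hat f_n-f_\star\|_n^2\le\inf_\rho\Big\{\int\|f_\theta-f_\star\|_n^2\,d\rho+\frac{T\,\mathrm{KL}(\rho,\pi)}n\Big\}.$$

*(b) Let the $\xi_i$ be i.i.d. $\mathrm N(0,\sigma^2)$ and let $0<T<4\sigma^2$. There are $c,N_0>0$ such that, for all integers $k\ge1$ and $N\ge N_0$, some problem with $n=Nk$ and the uniform prior on $2^k$ functions has excess risk at least $c\sqrt{k/n}$.*

Part (b) shows that the classical condition $T\ge4\sigma^2$ for Gaussian noise cannot be weakened. For Gaussian noise, randomness of the design therefore raises the critical temperature by exactly $4b^2$.

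## 7 Conclusion

**Summary.** In random-design regression with sub-Gaussian noise, AEW satisfies an oracle inequality for all priors exactly when $T\ge4(\sigma^2+b^2)$. At any lower temperature it has the slow rate on finite dictionaries and can be inconsistent on countable ones. The corresponding threshold for the progressive mixture is $2(\sigma^2+b^2)$.

**Future work.** These thresholds are worst-case values over the sub-Gaussian class, and Gaussian noise attains them. We have not determined the exact threshold for an arbitrary fixed noise law, in either design. It also remains to describe the risk when $T$ approaches the critical value as $n$ grows.

## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 1

Put $W=L(q)-\ell$, so that $\int W\,dq=0$. Then
$$L(q)-L(q^+)=\frac{\int W(e^{\eta W}-1)\,dq}{\int e^{\eta W}\,dq}\le\int W(e^{\eta W}-1)\,dq,$$
because the numerator is nonnegative and the denominator is at least one by Jensen's inequality. For all real $x$,
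$$x(e^x-1)\le\tfrac89\big(e^{3x/2}-1-\tfrac32x\big).$$
Indeed, both sides and their first derivatives vanish at zero, and their second derivatives satisfy $(2+x)e^x\le2e^{3x/2}$. Applying this with $x=\eta W$ gives
$$L(q)-L(q^+)\le\frac8{9\eta}\Big(\int e^{\lambda W}\,dq-1\Big).$$
Finally, $8/(9\eta)=4/(3\lambda)$ and $\int e^{\lambda W}dq=e^{\lambda\{L(q)-\Lambda_\lambda(q)\}}$. ∎

### A.2 Proof of Proposition 2

Let $V$ be the variance of $q$, and write $h=u-m$ for $u\in[-b,b]$. Then
$$\ell(u)-\ell(m)=2mh+h^2-2\xi h,\qquad L(q)=\ell(m)+V,\qquad\mathbb E\,\ell(m)=m^2 .$$
Let $\lambda>0$ satisfy $4\lambda b\le t_0$ and $\kappa:=1-2\lambda\sigma^2>0$. Since $|2\lambda h|\le4\lambda b$,
$$\mathbb E\,e^{-\lambda\{\ell(u)-\ell(m)\}}\le G(h):=e^{-\lambda(2mh+\kappa h^2)} .\tag{3}$$
Differentiating twice gives
$$G''(h)=\{4\lambda^2(m+\kappa h)^2-2\lambda\kappa\}\,G(h).\tag{4}$$

**Part (b).** Take $\lambda=\eta$, so that $2\eta b^2\le\kappa\le1$. The point $m+\kappa h$ lies between $m$ and $u$, hence in $[-b,b]$. By (4), $G$ is concave on $[-b-m,b-m]$, and therefore $\int G(u-m)\,dq\le G(0)=1$. Jensen's inequality and (3) give
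$$\mathbb E\,\Lambda_\eta(q)-m^2=-T\,\mathbb E\log\int e^{-\eta\{\ell(u)-\ell(m)\}}\,dq\ge0 .$$

**Part (a).** Increasing $\sigma$ preserves the noise condition, so we may assume $T=4v$. Take $\lambda=3\eta/2$. Then $4\lambda b=6b/T\le t_0$, and
$$\lambda(\sigma^2+b^2)=\tfrac38,\qquad\kappa=\tfrac14+2\lambda b^2\le1 .$$

*Step 1: Curvature of $G$.* Put $A=b^2-m^2$, and note that $V\le A$. For $s\in[0,1]$, let $z_s=m+s\kappa h=(1-s\kappa)m+s\kappa u$. By convexity, $z_s^2\le m^2+s\kappa A$. It follows that
$$G(sh)=e^{-\lambda(z_s^2-m^2)/\kappa}\ge e^{-\lambda sA},\qquad b^2-z_s^2\ge(1-s)A .$$
Substituting the value of $\kappa$ in (4), we obtain
$$-G''(sh)=\frac\lambda2\{1+8\lambda(b^2-z_s^2)\}G(sh)\ge\frac\lambda2\{1+8\lambda(1-s)A\}e^{-\lambda sA}.$$
We have $8\lambda A\le3$. By concavity, $\log(1+y)\ge y(\log4)/3\ge7y/16$ on $[0,3]$. Hence
$$-G''(sh)\ge\frac\lambda2\exp\Big(\lambda A\big\{\tfrac72(1-s)-s\big\}\Big).$$
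Under the density $2(1-s)$ on $[0,1]$, the variable $s$ has mean $1/3$, so the expression in braces has mean $2$. Jensen's inequality gives
$$\int_0^1(1-s)G''(sh)\,ds\le-\frac\lambda4e^{2\lambda A}\le-\frac\lambda4e^{2\lambda V}.$$

*Step 2: Averaging over $q$.* By Taylor's formula with integral remainder,
$$G(h)\le1-2\lambda mh-\frac\lambda4h^2e^{2\lambda V}.$$
With $x=\lambda V$, this yields
$$\int G(u-m)\,dq\le1-\frac x4e^{2x}\le e^{-x}\Big(1+\frac{3x}4\Big).$$
For the last inequality, the function $y\mapsto e^{-y}(1+3y/4)$ equals one at zero. Its derivative is $-e^{-y}(1+3y)/4$, which is at least $-e^{2x}/4$ on $[0,x]$.

*Step 3: Conclusion.* Since $L(q)=\ell(m)+V$, inequality (3) and Step 2 give
$$\mathbb E\,e^{\lambda\{L(q)-\Lambda_\lambda(q)\}}\le e^{\lambda V}\int G(u-m)\,dq\le1+\frac{3\lambda V}4 .$$
Lemma 1 now shows that $\mathbb E[L(q)-L(q^+)]\le V$. As $\mathbb E\,L(q)=m^2+V$, the claim follows. ∎

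## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 3

Add an independent observation $(X_{n+1},Y_{n+1})$. Condition on the first $n$ observations and on $X_{n+1}$. Let $q$ be the law of $f_\theta(X_{n+1})-f_\star(X_{n+1})$ under $\rho_n$. Its mean is $\hat f_n(X_{n+1})-f_\star(X_{n+1})$, and $q^+$ is the law of the same quantity under $\rho_{n+1}$. Proposition 2(a) gives
$$\mathbb E\|\hat f_n-f_\star\|^2\le\mathbb E\int\ell_{n+1}\,d\rho_{n+1}=\frac1{n+1}\,\mathbb E\int\sum_{i=1}^{n+1}\ell_i\,d\rho_{n+1}.$$
The equality holds because $\rho_{n+1}$ is a symmetric function of i.i.d. observations. All terms are integrable, since $|\ell_i|\le b^2+2b|\xi_i|$. Applying (1) with a nonrandom $\rho$ proves (2).

For $\bar f_n$, convexity and Proposition 2(b) give
$$(n+1)\,\mathbb E\|\bar f_n-f_\star\|^2\le\sum_{i=0}^n\mathbb E\Big[-T\log\int e^{-\eta\ell_{i+1}}\,d\rho_i\Big]=\mathbb E\Big[-T\log\int e^{-\eta\sum_{i\le n+1}\ell_i}\,d\pi\Big],$$
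and (1) applies again. ∎

### B.2 A family of examples

Theorems 4 and 6 use the same construction. Fix $\delta\in(0,b/2]$, and put $a=b-\delta$ and $v_\delta=\sigma^2+a^2$. Note that $v_\delta\to v$ as $\delta\to0$.

Let $X=(U,S)$, where $U$ is uniform on $[0,1)$ and $S\in\{-1,1\}$ is independent of $U$ with mean $\mu\ge0$. Let $f_\star=0$, and let $Y\sim\mathrm N(0,\sigma^2)$ be independent of $X$.

For $k\ge1$, split $[0,1)$ into $k$ equal cells, and let $j(u)$ be the index of the cell containing $u$. The dictionary $\mathcal F_k$ consists of the $2^k$ functions
$$f_\epsilon(u,s)=a+\delta s\,\epsilon_{j(u)},\qquad\epsilon\in\{-1,1\}^k .$$
They take values in $[0,b]$, and $\min_\epsilon\|f_\epsilon\|^2=a^2+\delta^2-2a\delta\mu$. Define
$$H_j:=2\eta\delta\sum_{i=1}^n\mathbf 1\{j(U_i)=j\}\,S_i(Y_i-a).$$
Expanding the square gives
$$-\eta\sum_{i=1}^n(Y_i-f_\epsilon(X_i))^2=-\eta\sum_{i=1}^n\{(Y_i-a)^2+\delta^2\}+\sum_{j=1}^k\epsilon_jH_j .\tag{5}$$
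Hence AEW with the uniform prior on $\mathcal F_k$ is $\tilde f_{n,k}(u,s)=a+\delta s\tanh H_{j(u)}$. The $H_j$ all have the law of $H:=H_1$, so
$$\mathbb E\|\tilde f_{n,k}\|^2-\min_\epsilon\|f_\epsilon\|^2=2a\delta\mu\,\mathbb E(1+\tanh H)-\delta^2\,\mathbb E\operatorname{sech}^2H .\tag{6}$$

**Lemma 10 (Normal approximation).** *Fix $\delta$ and $z\ge0$. Let $N=n/k$ and $\mu=(z/a)\sqrt{v_\delta/N}$. There is an absolute constant $C$ such that, as $N\to\infty$ and uniformly in $k$,*
$$\mathbb E(1+\tanh H)=2\bar\Phi(z)+o(1),\tag{7}$$
$$\sqrt N\,\delta^2\,\mathbb E\operatorname{sech}^2H\le\frac{\delta T\phi(z)}{\sqrt{v_\delta}}+C\delta^2+o(1).\tag{8}$$
*If $z=0$, then also*
$$\frac T{\sqrt N}\,\mathbb E\log\cosh H\ge4\delta\sqrt{v_\delta}\,\phi(0)-o(1).\tag{9}$$

*Proof.* It suffices to argue along an arbitrary sequence of pairs $(n,k)$ with $N\to\infty$. Eventually $\mu\le1$ and $n\ge2z^2$.

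The summands $\zeta_i=\mathbf 1\{j(U_i)=1\}S_i(Y_i-a)$ are i.i.d., with
$$\mathbb E\zeta_i=-\frac{\mu a}k,\qquad\operatorname{Var}\zeta_i=\frac{v_\delta}k\Big(1-\frac{z^2}n\Big),\qquad\mathbb E|\zeta_i-\mathbb E\zeta_i|^3\le\frac{8\cdot3^{3/4}v_\delta^{3/2}}k .$$
The last bound uses $\mathbb E(Y-a)^4\le3v_\delta^2$. Put $\tau=2\eta\delta\sqrt{Nv_\delta}$. Then $H$ has mean $-z\tau$ and variance $\tau_n^2:=\tau^2(1-z^2/n)$.

Let $H'$ be Gaussian with the same mean and variance. The Berry–Esseen theorem bounds the uniform distance between the distribution functions of $H$ and $H'$ by an absolute constant times
$$\frac{\mathbb E|\zeta_1-\mathbb E\zeta_1|^3}{\sqrt n\,(\operatorname{Var}\zeta_1)^{3/2}} .$$
This distance is therefore at most $C/(2\sqrt N)$ for an absolute constant $C$.

In particular, $H/\tau$ converges in law to $\mathrm N(-z,1)$. Since $\tau\to\infty$, this proves (7).

The function $\operatorname{sech}^2$ has total variation $2$. Integration by parts thus gives $\mathbb E\operatorname{sech}^2H\le\mathbb E\operatorname{sech}^2H'+C/\sqrt N$. By dominated convergence,
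$$\tau\,\mathbb E\operatorname{sech}^2H'=\frac\tau{\tau_n}\int\operatorname{sech}^2(x)\,\phi\Big(\frac{x+z\tau}{\tau_n}\Big)dx\longrightarrow2\phi(z).$$
Substituting the value of $\tau$ proves (8).

Finally, let $z=0$. Convergence in law gives $\liminf\mathbb E|H|/\tau\ge2\phi(0)$. Together with $\log\cosh x\ge|x|-\log2$, this proves (9). ∎

### B.3 Proof of Theorem 4

**Lower bound.** We have $T/(4v)<1$, and $z\bar\Phi(z)/\phi(z)\to1$ as $z\to\infty$. Fix $z$ with $z\bar\Phi(z)>T\phi(z)/(4v)$. By (6), (7) and (8), $\sqrt N$ times the excess risk on $\mathcal F_k$ is at least
$$4\delta\sqrt{v_\delta}\Big\{z\bar\Phi(z)-\frac{T\phi(z)}{4v_\delta}\Big\}-C\delta^2-o(1).$$
Fix $\delta$ so small that the first term exceeds $C\delta^2$. Then there are $c>0$ and an integer $N_0$ such that the excess risk is at least $c\sqrt{k/n}$ whenever $n/k\ge N_0$.

For $n\ge N_0$, take $k=\min\{\lfloor\log_2M\rfloor,\lfloor n/N_0\rfloor\}$. Then $|\mathcal F_k|\le M$ and $k\ge\frac12\min\{\log_2M,n/N_0\}$, which proves the lower bound.

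**Upper bound.** Put $D_\theta=\|f_\theta-f_\star\|^2-n^{-1}\sum_i\ell_i(\theta)$. Conditioning on $X_i$ and then using Hoeffding's lemma gives, for all real $t$,
$$\mathbb E\,e^{t\{\|f_\theta-f_\star\|^2-\ell_i(\theta)\}}\le e^{2t^2\sigma^2b^2+t^2b^4/8}\le e^{2t^2b^2v}.$$
The sub-Gaussian maximal inequality yields $\mathbb E\max_\theta D_\theta\le\sqrt{8b^2v\log M/n}$.

By convexity,
$$\|\hat f_n-f_\star\|^2\le\max_\theta D_\theta+\frac1n\int\sum_i\ell_i\,d\rho_n .$$
Apply (1) with $\rho$ a point mass at a risk minimizer. The excess risk is then at most $\sqrt{8b^2v\log M/n}+T\log M/n$. It is also at most $b^2$. These two bounds give the claim. ∎

### B.4 Proof of Theorem 6

Use the construction of Section B.2 with $\mu=0$. Every function in every $\mathcal F_k$ then has mean $a$ under $P_X$ and squared norm $a^2+\delta^2$.

For a number $\gamma\in(0,a^2+\delta^2)$ chosen below, let $g$ be the constant function $\sqrt{a^2+\delta^2-\gamma}$. Its value lies in $(0,b)$, and its risk is smaller by $\gamma$ than that of any function in any $\mathcal F_k$. Define
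$$Z_n(f):=\exp\Big(-\eta\sum_{i=1}^n\{(Y_i-f(X_i))^2-(Y_i-g)^2\}\Big),$$
and let $Z_{n,k}$ be the average of $Z_n(f)$ over $\mathcal F_k$. By (5),
$$\log Z_{n,k}=\sum_{j=1}^k\log\cosh H_j-\eta n\gamma+2\eta(a-g)\sum_{i=1}^nY_i .\tag{10}$$
In both parts, the index set of the dictionary is the disjoint union of $\{g\}$ and a sequence of families $\mathcal F_k$.

**Part (a).**

*Step 1: Parameters.* Since $T<4v$, we can fix a small $\delta$ and a number $\gamma_0$ with
$$\frac{\delta T\phi(0)}{\sqrt{v_\delta}}+C\delta^2<\gamma_0<4\delta\sqrt{v_\delta}\,\phi(0).$$
Fix a large integer $N$ and put $\gamma=\gamma_0/\sqrt N<a^2$. By (8) and (9), there is $\Delta>0$ such that, for every $k$ and $n=Nk$,
$$\delta^2\,\mathbb E\operatorname{sech}^2H\le\gamma-\Delta,\qquad\frac TN\,\mathbb E\log\cosh H\ge\gamma+\Delta .$$
The first inequality and (6) give
$$\mathbb E\|\tilde f_{Nk,k}\|^2\ge g^2+\Delta .\tag{11}$$
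The second inequality and (10) give $\mathbb E\log Z_{Nk,k}\ge\eta Nk\Delta$.

*Step 2: One family outweighs $g$.* The function $\log\cosh$ is 1-Lipschitz. Replacing the $i$th observation by an independent copy with response $Y_i'$ therefore changes (10) by at most
$$2\eta\delta\,(|Y_i-a|+|Y_i'-a|)+2\eta b\,|Y_i-Y_i'| .$$
The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. Hence $\operatorname{Var}\log Z_{Nk,k}=O(k)$. By Chebyshev's inequality, $Z_{Nk,k}\to\infty$ in probability as $k\to\infty$.

*Step 3: A single prior.* We need two further facts. First, for each fixed $f\in\bigcup_k\mathcal F_k$, the law of large numbers gives $n^{-1}\log Z_n(f)\to-\eta\gamma$, so $Z_n(f)\to0$ almost surely. Second, every $[0,b]$-valued $f$ satisfies $\mathbb EZ_n(f)\le B^n$, where $B:=e^{\eta b^2+2\eta^2\sigma^2b^2}\ge1$.

Set $w_1=1$. Given $w_1,\dots,w_l$ and $k_1,\dots,k_{l-1}$, choose $k_l>k_{l-1}$ so large that, with $n_l=Nk_l$ and probability at least $1-1/l$,
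$$w_lZ_{n_l,k_l}\ge l^2\qquad\text{and}\qquad\sum_{r<l}w_rZ_{n_l,k_r}\le1 .$$
This is possible by Step 2 and the first fact. Then set $w_{l+1}=w_lB^{-n_l}/2$.

By the second fact,
$$\mathbb E\sum_{r>l}w_rZ_{n_l,k_r}\le2w_{l+1}B^{n_l}\le1 .$$
This sum is therefore at most $l$ with probability at least $1-1/l$.

Let the prior be proportional to weight $2$ on $g$ and weight $w_l$, spread uniformly, on $\mathcal F_{k_l}$. Since $\sum_lw_l\le2$, the mass of $g$ is at least $1/2$. At time $n_l$, with probability at least $1-2/l$, the posterior mass outside the $l$th family is at most $(l+3)/l^2$.

Consequently, $\|\hat f_{n_l}-\tilde f_{n_l,k_l}\|_\infty\to0$ in probability. Both functions are bounded by $b$, so (11) gives $\liminf_l\mathbb E\|\hat f_{n_l}\|^2\ge g^2+\Delta$.

**Part (b).** Put $\psi:=T\,\mathbb E\log\cosh(2\eta\delta(Y-a))$. Since $0\le\log\cosh x\le x^2/2$, dominated convergence gives $\psi/\delta^2\to2\eta v>1$ as $\delta\to0$. Fix $\delta$ with $\psi>\delta^2$, and choose
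$$\delta^2<\gamma<\min\{\psi,a^2+\delta^2\}.$$
Then $0<g<a$. Give prior mass $1/2$ to $g$, and mass $1/\{2l(l+1)\}$, spread uniformly, to $\mathcal F_{2^l}$ for each $l\ge1$.

For $n\ge2$, take $l=\lceil3\log_2n\rceil$. With probability at least $1-1/n$, the points $U_1,\dots,U_n$ lie in distinct cells of the partition into $2^l$ cells. On this event,
$$\sum_j\log\cosh H_j=\sum_{i=1}^n\log\cosh(2\eta\delta(Y_i-a)).$$
By (10) and the law of large numbers, $n^{-1}\log Z_{n,2^l}\to\eta(\psi-\gamma)>0$ in probability. Hence
$$\rho_n(\{g\})\le\frac{l(l+1)}{Z_{n,2^l}}\longrightarrow0\qquad\text{in probability.}$$
Every other function in the dictionary has mean $a$. Thus $\mathbb E\int\hat f_n\,dP_X\to a$, and the same limit holds for the Cesàro average $\bar f_n$. By Jensen's inequality, both lower limits in the statement are at least $a^2>g^2$. ∎

### B.5 Proof of Theorem 7

**Part (a).** The cumulant generating function of $\xi$ is twice continuously differentiable near zero. It vanishes at zero together with its first derivative. Assumption 1 therefore holds for some $\sigma$ and $t_0$, and Theorem 3 applies.

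**Part (b).** After changing the signs of the noise and the dictionary if necessary, we may assume that $\mathbb Ee^{t\xi}=\infty$ for all $t>0$. Fix $t>0$. There are arbitrarily large $R$ with
$$p:=\mathbb P(\xi>R)\ge e^{-tR},$$
since otherwise $\mathbb Ee^{t\xi/2}$ would be finite.

For such an $R$, put $n=\lceil1/p\rceil\le2e^{tR}$ and $r=\sqrt{bR/(2n)}$. Chebyshev's inequality gives $n\ge R^2/\operatorname{Var}\xi$. Hence $n\to\infty$ and $r\to0$ as $R\to\infty$. Take $R>4b$ large enough that $r\le b/2$.

Let $X$ be uniform on $[0,1)$, let $f_\star=0$, and split $[0,1)$ into $n^3$ equal cells $I_j$. The dictionary consists of $f_0=0$ and the functions $f_j=r+(b-r)\mathbf 1_{I_j}$. Thus $M=n^3+1$, and $\log M\le4tR$ for large $R$.

Consider three events:

1. Some $\xi_i$ exceeds $R$. This has probability at least $1-e^{-1}$.
2. The $X_i$ lie in distinct cells. This has probability at least $1-1/n$.
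3. $|2r\sum_i\xi_i|\le bR/4$. By Chebyshev's inequality, this has probability at least $1-32\operatorname{Var}\xi/(bR)$.

For large $R$, all three hold with probability at least $1/2$. On their intersection, let $I_j$ be a cell containing an $X_i$ with $\xi_i>R$. The cumulative loss of $f_j$ minus that of $f_0$ is at most
$$nr^2+b^2+\frac{bR}4-2(b-r)R\le b^2-\frac{bR}4<0 .$$
At every temperature, $f_0$ then has weight at most $1/2$, so $\hat f_n\ge r/2$ everywhere. The excess risk is therefore at least
$$\frac{r^2}8=\frac{bR}{16n}\ge\frac b{64t}\cdot\frac{\log M}n .$$
Since $t$ was arbitrary, the claim follows. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 9(a)

As before, we may assume $T=4v$. By (1), it suffices to prove that, for each $i$,
$$\mathbb E(\hat f_n(x_i)-f_\star(x_i))^2\le\mathbb E\int\ell_i\,d\rho_n .\tag{12}$$

Condition on all noise variables other than $\xi_i$. Let $q$ be the law of $u=f_\theta(x_i)-f_\star(x_i)$ under the posterior obtained by setting $\xi_i=0$. Let $m$ and $V$ be its mean and variance. If $V=0$, the two sides of (12) have the same conditional expectation, so suppose $V>0$.

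Put $K(s)=\log\int e^{s(u-m)}dq$ and $\zeta=2\eta\xi_i$. Under $\rho_n$, the variable $u$ has mean $m+K'(\zeta)$ and variance $K''(\zeta)$. Hence
$$\int\ell_i\,d\rho_n-(\hat f_n(x_i)-f_\star(x_i))^2=K''(\zeta)-T\zeta\{m+K'(\zeta)\}.$$
Since $\mathbb E\zeta=0$, it is enough to show that
$$T\,\mathbb E[\zeta K'(\zeta)]\le\mathbb EK''(\zeta).\tag{13}$$
Write $p=4\eta\sigma^2$, so that $1-p=4\eta b^2$.

*Right-hand side.* The central moments of any bounded variable satisfy Pearson's inequality $\mu_3^2\le\mu_2(\mu_4-\mu_2^2)$, which is an instance of Cauchy–Schwarz. For the tilted laws we have $K''=\mu_2\le b^2$, $K'''=\mu_3$ and $K''''=\mu_4-3\mu_2^2$. Therefore
$$(\log K'')''=\frac{K''K''''-(K''')^2}{(K'')^2}\ge-2K''\ge-2b^2 .$$
It follows that $\log K''(s)\ge\log V+sK'''(0)/V-b^2s^2$. Jensen's inequality and $\mathbb E\zeta^2\le4\eta^2\sigma^2$ give
$$\mathbb EK''(\zeta)\ge Ve^{-p(1-p)/4}.$$

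*Left-hand side.* Apply Lemma 1 with learning rate $1$ and loss $-\zeta(u-m)$. This gives
$$\zeta K'(\zeta)\le\tfrac89\big(e^{K(3\zeta/2)}-1\big).$$
Put $y=18\eta^2\sigma^2b^2=9p(1-p)/8\le9/32$. Since $|u-m|\le2b$, we have $|3\eta(u-m)|\le t_0$ and $\frac92\eta^2\sigma^2(u-m)^2\le y$. Hence
$$\mathbb Ee^{K(3\zeta/2)}-1\le\int\big(e^{9\eta^2\sigma^2(u-m)^2/2}-1\big)\,dq\le\tfrac92\eta^2\sigma^2V\int_0^1e^{sy}\,ds .$$
By Hoeffding's lemma, the last integral is at most $e^{y/2+y^2/8}\le e^{2y/3}$. Thus
$$T\,\mathbb E[\zeta K'(\zeta)]\le pVe^{3p(1-p)/4}.$$

Inequality (13) now follows from $pe^{p(1-p)}\le pe^{1-p}\le1$. ∎

### C.2 Proof of Theorem 9(b)

Fix $z$ with $z\bar\Phi(z)>T\phi(z)/(4\sigma^2)$. Put $\delta=b/2$ and $\mu=z\sigma/\sqrt N$, and take $N$ large enough that $\mu\le b/2$.

Split $n=Nk$ distinct design points into $k$ blocks of size $N$. Let $f_\star=-\mu$. For $\epsilon\in\{-1,1\}^k$, let $f_\epsilon$ equal $\delta\epsilon_j$ on block $j$. The smallest risk in this dictionary is $(\delta-\mu)^2$.

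On each block, AEW equals $\delta\tanh H$, where $H$ is $2\eta\delta$ times the sum of the responses in that block. Thus $H\sim\mathrm N(-z\tau,\tau^2)$ with $\tau=2\eta\delta\sigma\sqrt N$. The excess risk is
$$2\delta\mu\,\mathbb E(1+\tanh H)-\delta^2\,\mathbb E\operatorname{sech}^2H,$$
which does not depend on $k$. By the Gaussian limits computed in the proof of Lemma 10, $\sqrt N$ times this quantity converges to
$$4\delta\sigma\Big\{z\bar\Phi(z)-\frac{T\phi(z)}{4\sigma^2}\Big\}>0 .$$
Since $1/\sqrt N=\sqrt{k/n}$, the claim follows. ∎
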